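# Resolution-Complete Artificial Potential Fields with Nearly Shortest Paths for Spacecraft Attitude Maneuvers under Actuation and Static Pointing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Artificial Potential Field (APF) guidance is usually regarded as prone to local minima and long detours. This article shows that neither defect is inherent in the method. For any static pointing constraints, with any number of instruments and any overlaps, an APF is built from one attractive and finitely many repulsive radial terms. The gains solve one explicit linear system and are always positive. Given a margin $\delta$ and a length bound, the field leads safely to the target from almost every attitude joined to it by a path with that margin and length. Outside a set of attitudes of arbitrarily small measure, the maneuver is at most $1+\varepsilon$ times as long as the shortest such path. The number of terms is polynomial in $1/\delta$ and $1/\varepsilon$ and independent of the number of cones, although its proved bound is far too large for flight use. Starting from rest, a Sliding Mode Control (SMC) law with closed-form gains follows the guidance within a tracking margin, respecting wheel limits under bounded inertia, disturbances and total momentum. Under an explicit torque condition, the reference arrives in nearly the least time allowed by the rate limit and the margins. Finally, computing the shortest safe maneuver is proved NP-hard, even for one instrument and disjoint cones.

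## 1. Introduction

A spacecraft that changes its orientation must keep its instruments away from bright objects without saturating its reaction wheels. Planners and optimizers can handle complicated constraints and return short maneuvers [1]. APF methods only evaluate a formula, but their guarantees have been much weaker.

Mancini and Ruggiero [2] derived closed-form APF/SMC gains that account for both wheel limits. Their guidance analysis treats a single acting zone, with a reduced safety angle when several zones act together. Other feedback laws also restrict the geometry. They require disjoint cones [3, 4] or suitably separated star-shaped sets on a sphere [5, 6]. Saturations can be included through a reference governor [7]. These works do not compare the maneuver with the shortest feasible one.

In robotics, navigation functions are known to exist on general manifolds with boundary [8]. Harmonic potentials avoid local minima, and they are obtained by solving a boundary value problem [9] or by fitting source strengths numerically [10, 11]. The logarithm of a screened harmonic potential tends to a distance function as the screening grows [12], and experiments show that its gradient lines then become shorter [13]. Convergence of a potential does not, however, bound the length of its gradient lines. Moreover, a finite approximation of the potential need not remain safe.

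The question left by [2] is whether a finite sum of attractive and repulsive terms, with gains given by a formula, can do the work of a planner for arbitrary constraints. The answer starts from the repulsive term of [2], which is the reciprocal of the norm of the vector part of a quaternion. When that quaternion is measured from a fixed *attitude*, rather than from a forbidden direction, this term is exactly a screened Coulomb kernel on the rotation group.

The contributions, all for static constraints, are the following.

1. **Gains and completeness.** For any constraints, margin and length bound, one linear system gives positive gains. The resulting field is safe, and it converges from almost every attitude feasible within those bounds (Proposition 2, Corollary 1).
2. **Nearly shortest paths.** Outside a set of measure $e^{-b}$, the gradient lines are at most $1+\varepsilon$ times as long as the shortest paths with the prescribed margin. The number $\varepsilon$ is explicit and tends to zero as the screening grows (Propositions 1 and 2). To the best of my knowledge, no such guarantee was known for a finite APF.
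3. **Actuation.** An SMC law transfers these properties to a spacecraft starting from rest, at the price of a tracking margin and an arbitrarily small residual error (Proposition 3, Corollary 2).
4. **Hardness.** Finding the shortest safe maneuver is weakly NP-hard with one instrument and disjoint cones (Proposition 4).

Several tools come from other fields. The linear system has the form of Foldy's equations [14], and absorption by a cloud of small obstacles is a classical effect [15]. The volume argument in Proposition 1 adapts ideas from density functions [16] and gravitational allocation [17, 18]. The control law is a boundary-layer SMC [19], with the sliding variable of [2] stripped of its feedforward term. Hardness of shortest paths is classical for polyhedra in three dimensions [20]; the reduction given here uses the roll induced by moving the boresight.

Section 2 collects preliminaries and Section 3 states the problem. Section 4 contains the results and proofs. Section 5 evaluates the gains for a microsatellite, and Section 6 concludes.

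*Table 1: Nomenclature*

| Symbol | Description |
|---|---|
| $q,\ q^*,\ q_d$ | Actual, reference and desired attitudes |
| $\rho,\ \nu$ | Distance and normalized volume on attitudes |
| $C,\ D$ | Clearance, and clearance minus the tracking margin $r$ |
| $L_\delta,\ \ell$ | Shortest length with margin $\delta$, and length of the APF path |
| $p_k,\ \zeta_k$ | Repulsive sites and their gains |
| $\kappa$ | Screening parameter |
| $\tau,\ h,\ H$ | Wheel torque, wheel momentum and total momentum |

## 2. PRELIMINARIES

### 2.1 Notation

The attitude space $\mathcal M$ is the sphere of unit quaternions with $q$ and $-q$ identified. Its distance is
$$\rho(x,y)=\arccos|x^Ty|\in[0,\pi/2],$$
which is half the rotation angle between $x$ and $y$. Thus $\sin\rho(x,y)$ is the norm of the vector part of $\bar y\otimes x$, and an attitude with angular velocity $\omega$ moves at speed $\|\omega\|/2$.

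Lengths, gradients, the Laplacian $\Delta$ and open balls $B(x,t)$ refer to this metric. The volume $\nu$ is normalized so that $\nu(\mathcal M)=1$. For $t\le1/2$,
$$\nu(B(x,t))=\frac4\pi\int_0^t\sin^2\rho\,d\rho\ge\frac{t^3}{3}.\tag{1}$$

### 2.2 Definitions and Lemmas

Fix $\kappa\ge0$ and put $\mu=\sqrt{1+\kappa^2}$. A function $w$ is called a *solution* on an open set if $\Delta w=\mu^2w$ there. Functions of the distance from a point satisfy
$$\Delta\frac{f(\rho)}{\sin\rho}=\frac{f''(\rho)+f(\rho)}{\sin\rho}.$$
Hence $\cot\rho$ is harmonic, and the following functions are solutions for $\rho>0$:
$$G(\rho)=\frac{\cosh\kappa(\frac\pi2-\rho)}{\cosh\frac{\kappa\pi}2\,\sin\rho},\qquad G_R(\rho)=\frac{\sinh\kappa(R-\rho)}{\sinh\kappa R\,\sin\rho},\qquad\Phi(\rho)=\frac{\sinh\kappa\rho}{\kappa\sin\rho}.$$
The last two are used only in balls of radius $R<\pi/2$, and limits are taken when $\kappa=0$. The function $\Phi$ is a solution at the center too, with $\Phi(0)=1$. Write $G(x,y)=G(\rho(x,y))$.

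**Lemma 1.**

(i) A solution has no positive local maximum and no negative local minimum. Its mean over the boundary of a ball of radius $\rho$ in its domain is $\Phi(\rho)$ times its value at the center.

(ii) $G(\cdot,y)$ is a solution on all of $\mathcal M\setminus\{y\}$, and $G-G_R=G(R)\Phi/\Phi(R)$.

(iii) The functions $G$, $G_R$ and $|G'|/G$ are decreasing, and
$$e^{-\kappa\rho}\le G(\rho)\sin\rho\le\min\{1,2e^{-\kappa\rho}\}.$$

(iv) For $0<t\le t'$,
$$e^{-\kappa(t'-t)}\frac t{t'}\le\frac{\sinh\kappa t}{\sinh\kappa t'}\le\frac t{t'}.$$

*Proof.* The first claim in (i) follows from the sign of $\Delta w$ at an extremum. The spherical mean is a bounded radial solution, hence a multiple of $\Phi$.

The formula for $G$ is invariant under $\rho\mapsto\pi-\rho$, so it descends smoothly to $\mathcal M$. The difference $G-G_R$ is also a bounded radial solution, which gives (ii).

Part (iii) follows from the formulas, with $|G'|/G=\kappa\tanh\kappa(\frac\pi2-\rho)+\cot\rho$. Part (iv) holds because $(1-e^{-x})/x$ decreases and $\sinh x/x$ increases. ∎

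The first claim in (i) is called the maximum principle below. Two further standard facts are used. Continuous data on the boundary of a ball determine a unique solution inside. A nonnegative solution on a connected open set is either positive or identically zero.

## 3. MODELING AND PROBLEM STATEMENT

### 3.1 Attitude dynamics and kinematics

The rigid spacecraft with reaction wheels obeys
$$\dot q=\tfrac12q\otimes[0,\omega^T]^T,\qquad I\dot\omega=-\omega\times H+\tau+d,\qquad\dot h=-\tau,\qquad H=I\omega+h.\tag{2}$$

#### 3.1.1 Assumptions

The inertia $I$ is constant, symmetric and unknown, with eigenvalues in a known interval $[\underline I,\overline I]\subset(0,\infty)$. The state $(q,\omega)$ is measured, and $\omega(0)=0$.

During the maneuver, $\|d\|\le\bar d$ and $\|H\|\le\bar h_d$. Since $\frac{d}{dt}\|H\|\le\|d\|$, the second bound holds whenever $\|h(0)\|+\int\|d\|\,dt\le\bar h_d$.

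### 3.2 Actuation system

Let $Z$ be the rank-three matrix of spin axes, and let $z$ be the largest row norm of its pseudo-inverse $Z^+$. The wheel torques are $Z^+\tau$, and the initial wheel momenta are $Z^+h(0)$. Every wheel then respects its limits $\bar\tau^w$ and $\bar h^w$ if
$$\|\tau\|\le\bar\tau:=\bar\tau^w/z,\qquad\|h\|\le\bar H:=\bar h^w/z.\tag{3}$$
Assume $\bar\tau>\bar d$ and $\bar H>\bar h_d$. As in [2], the momentum limit is enforced through the rate limit
$$\|\omega\|\le\bar\omega:=(\bar H-\bar h_d)/\overline I.\tag{4}$$

### 3.3 Pointing constraints

Constraint $j$ requires the angle $\theta_j(q)$ between a body axis $\hat m_j$ and a fixed inertial direction $\hat n_j$ to be at least $\underline\theta_j\in(0,\pi)$. The body axes may differ and the cones may overlap. A keep-in cone is a keep-out cone about the opposite direction.

For a tracking margin $r\in(0,\pi/4]$, define
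$$C(q)=\tfrac12\min_j\big(\theta_j(q)-\underline\theta_j\big),\qquad D(q)=C(q)-r.$$
Safe attitudes are those with $C\ge0$. The guidance analysis uses only that $D$ is 1-Lipschitz, so it also covers constraints of other shapes.

A path is *$\delta$-clear* if $D\ge\delta$ along it. Let $L_\delta(x)$ be the least length of a $\delta$-clear path from $x$ to $q_d$, with $L_\delta(x)=\infty$ if there is none.

### 3.4 Problem statement

The data are a margin $\delta\in(0,1/2]$, a target with $D(q_d)\ge\delta$, and a length bound $\bar L\ge\delta$. From initial attitudes with $L_\delta\le\bar L$, the spacecraft should be brought to $q_d$ with $C\ge0$ and with (3) satisfied throughout.

Any $\delta$-clear maneuver from $q_0$ that obeys (4) lasts at least
$$T_\delta(q_0)=2L_\delta(q_0)/\bar\omega.$$
This is the benchmark for the duration.

## 4. GUIDANCE AND CONTROL STRATEGIES

### 4.1 Guidance strategy

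The potential is $U=-\psi$, where
$$\psi(x)=G(x,q_d)-\sum_{k=1}^M\zeta_k\,G(x,p_k).\tag{5}$$

#### 4.1.1 Attractive APF

The attractive term is $-G(x,q_d)$, with unit gain. For $\kappa=0$ the kernel is $1/\sin\rho$, so it has the form used for repulsion in [2].

#### 4.1.2 Repulsive APF

Put
$$a=\frac\delta6,\qquad K=\Big\lceil150\Big(\kappa+\frac4a\Big)\bar L\Big\rceil,\qquad s=\frac a{9K}.\tag{6}$$
These choices give $a\le1/12$ and $\mu s<10^{-3}$.

Choose a net of attitudes with mutual distances at least $2s$, such that every attitude is within $3s$ of the net. Greedy thinning of any grid of covering radius $s$ produces one. The *sites* $p_1,\dots,p_M$ are the net points with $|D|\le a$.

The gains are
$$\zeta=A^{-1}g,\qquad g_k=G(p_k,q_d),\qquad A_{kl}=\begin{cases}G(p_k,p_l),&k\ne l,\\16/s,&k=l.\end{cases}\tag{7}$$
The matrix $A$ does not depend on the target, so one inverse serves a whole pointing sequence.

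#### 4.1.3 Reference trajectory

The reference starts at $q^*(0)=q(0)$ and follows
$$\dot q^*=-\frac v2\,\frac{\nabla U(q^*)}{\|\nabla U(q^*)\|}\tag{8}$$
until it reaches $q_d$, where it stops. Its angular velocity $\omega^*$ has norm $v$, a constant chosen in Section 4.2. Because the field is evaluated at $q^*$, disturbances cannot push the reference onto a saddle.

Let $\ell(x)$ be the length of the descent line of $U$ from $x$ if that line ends at $q_d$, and let $\ell(x)=\infty$ otherwise. The first result bounds $\ell$ for general sites and gains.

**Proposition 1.** *Let $0<a\le1/12$. In (5), take any sites at distance at least $5a$ from $q_d$, and any gains $\zeta_k\ge0$ such that $\psi\ge0$ on $\partial B(q_d,4a)$. Define*
$$\Omega=\{x:\psi(x)>0,\ \rho(x,q_d)>a\},\qquad u=\ln\frac{G(a)}\psi.$$

*(i) If $\rho(x,q_d)\le a$, then $\ell(x)\le\big(1+\frac1{20\mu a}\big)\rho(x,q_d)$.*

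*(ii) The length $\ell$ is finite almost everywhere on $\Omega$. For each $b\ge0$ there is a set $E_b$ with $\nu(E_b)\le e^{-b}$ such that*
$$\ell(x)\le a+\frac{u(x)+\ln(u(x)+2)+b/2+1}{\mu}\qquad(x\in\Omega\setminus E_b).\tag{9}$$

*Proof of Proposition 1.*

(i) The repulsive part $w=\sum_k\zeta_kG(\cdot,p_k)$ is a solution in $B(q_d,4a)$. It is at most $G(4a)$ on the boundary, and therefore also inside.

Consider a point at distance $\rho\le a$ from $q_d$. Every site is farther than $\rho$ from this point. Since the gains are nonnegative, Lemma 1(iii) gives
$$\|\nabla w\|\le w\,\frac{|G'(\rho)|}{G(\rho)}\le\vartheta\,|G'(\rho)|,\qquad\vartheta:=\frac{G(4a)}{G(a)}\le\min\{0.26,\ 0.52\,e^{-3\kappa a}\}.$$
So $\nabla\psi$ makes an acute angle, of sine at most $\vartheta$, with the direction of $q_d$. The descent line therefore reaches $q_d$ within length
$$\rho/\sqrt{1-\vartheta^2}\le(1+\vartheta^2)\rho.$$
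Finally, $\mu a\vartheta^2\le0.28\,(a+\kappa a)e^{-6\kappa a}<1/20$.

(ii) On $\Omega$ one has $\psi\le G(a)$, so $u\ge0$. The vector field $X=\nabla\ln\psi$ has the same oriented orbits as (8). Let $T(x)\in(0,\infty]$ be the time at which its orbit from $x\in\Omega$ meets $\overline B(q_d,a)$. Until then the orbit stays in the compact set $\{\psi\ge\psi(x),\ \rho(\cdot,q_d)\ge a\}$, where $X$ is smooth.

The key identity is
$$\operatorname{div}(\psi X)=\Delta\psi=\mu^2\psi.$$
By Liouville's theorem, the time-$t$ flow multiplies the measure $e^{-u}d\nu$ by $e^{\mu^2t}$. This flow maps $\{T>t\}$ injectively into $\Omega$, whose measure is at most one. Hence
$$\int_{\{T>t\}}e^{-u}\,d\nu\le e^{-\mu^2t}.\tag{10}$$
In particular $T<\infty$ almost everywhere, and (i) then gives $\ell<\infty$.

Let $E_b$ be the union, over integers $j\ge0$, of the sets
$$\big\{x\in\Omega:\ j\le u<j+1,\quad\mu^2T>j+1+b+\ln((j+1)(j+2))\big\}.$$
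By (10), the $j$-th set has volume at most $e^{-b}/((j+1)(j+2))$. Thus $\nu(E_b)\le e^{-b}$. Outside $E_b$,
$$\mu^2T\le u+1+b+2\ln(u+2).$$

Along an orbit, $\dot u=-\|X\|^2$ and $u$ remains nonnegative. Therefore
$$\int_0^T\|X\|\,dt\le\frac1{2\mu}\int_0^T\big(\|X\|^2+\mu^2\big)dt\le\frac{u(x)+\mu^2T}{2\mu}.$$
Adding the final length $a+1/(20\mu)$ from (i) proves (9). ∎

The main result shows that the gains (7) make $\psi$ large enough along all clear paths, and smaller still on the forbidden set.

**Proposition 2.** *Let $D$ be any 1-Lipschitz function, let $\delta,\bar L,q_d$ be as in Section 3.4, and let $\kappa\ge0$. The design (5)–(7) has the following properties.*

*(i) The matrix $A$ is invertible, all gains are positive, and $M\le3s^{-3}$.*

*(ii) For every $x$ with $L_\delta(x)\le\bar L$, the descent line from $x$ stays in $\{D>0\}$. For almost every such $x$, it ends at $q_d$.*

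*(iii) For every $b\ge0$, all such $x$ outside a set of volume at most $e^{-b}$ satisfy*
$$\ell(x)\le(1+\varepsilon)L_\delta(x),\qquad\varepsilon=\frac{30+3b+6\ln(6+\kappa\delta)}{\delta\sqrt{1+\kappa^2}}.\tag{11}$$

*In particular, any prescribed $\varepsilon\le1/2$ is achieved with*
$$M=O\Big(\bar L^3\,\delta^{-6}\,\varepsilon^{-3}\big(b+\ln\tfrac1\varepsilon\big)^3\Big)$$
*terms, where the implied constant is absolute.*

*Proof of Proposition 2.* The balls $B(p_k,s)$ are disjoint, so (1) gives $M\le3s^{-3}$. Each site is at distance at least $5a$ from $q_d$. Put
$$\Sigma_k=\partial B(p_k,s/4),\qquad\mathcal O=\mathcal M\setminus\bigcup_k\overline B(p_k,s/4).$$
The set $\mathcal O$ is connected and contains every sphere $\partial B(p_k,s)$.

*Step 1: each site absorbs a fixed fraction of the field.* Let $c\in\{0,1\}$, let $\zeta$ be any vector with $A\zeta=cg$, and put
$$\psi=cG(\cdot,q_d)-\sum_k\zeta_kG(\cdot,p_k).$$
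By Lemma 1(ii), the function $w_k=\psi+\zeta_kG_s(\rho(\cdot,p_k))$ extends to a solution in $B(p_k,s)$. It equals $\psi$ on the boundary. The $k$-th equation of $A\zeta=cg$ says exactly that
$$w_k(p_k)=\alpha\zeta_k,\qquad\alpha:=\frac{16}s-\frac{G(s)}{\Phi(s)}.\tag{12}$$
Consequently, on $\Sigma_k$,
$$\psi=w_k-\beta\,w_k(p_k),\qquad\beta:=G_s(s/4)/\alpha.$$
Lemma 1 and $\mu s<10^{-3}$ give $|s\alpha-15|\le0.01$ and $|sG_s(s/4)-3|\le0.01$. Hence $0.19\le\beta\le0.21$.

Let $w\ge0$ be any solution in $B(p_k,s)$, and let $x\in\Sigma_k$. Then
$$B(p_k,s/2)\subset B(x,3s/4)\subset B(p_k,s).$$
By the mean value formula, the integral of $w$ over a ball of radius $t$ is its central value times $V(t)=4\pi\int_0^t\Phi\sin^2\rho\,d\rho$. For $t\le s$, $V(t)$ is within $0.1\%$ of $4\pi t^3/3$. Therefore
$$w(x)\ge\frac{V(s/2)}{V(3s/4)}\,w(p_k)\ge0.29\,w(p_k)\ge\beta\,w(p_k).$$

It follows that the linear map taking the boundary values of $w$ to $(w-\beta w(p_k))|_{\Sigma_k}$ preserves order. It takes the constant $1$ to $(\Phi(s/4)-\beta)/\Phi(s)\le5/6$. Thus, for either sign and every $m\ge0$,
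$$\pm\psi\le m\ \text{ on }\partial B(p_k,s)\quad\Longrightarrow\quad\pm\psi\le\tfrac56m\ \text{ on }\Sigma_k.\tag{13}$$

*Step 2: positivity.* Suppose that the minimum of $\psi$ on $\overline{\mathcal O}$ is $-m<0$. By the maximum principle it is attained on some $\Sigma_k$. But (13) gives $\psi\ge-5m/6$ there, a contradiction. So $\psi\ge0$ on $\overline{\mathcal O}$.

For $c=0$ the same argument applies to $-\zeta$, so $\psi$ vanishes on $\mathcal O$. Every $w_k$ then vanishes, and (12) gives $\zeta=0$. Hence $A$ is invertible.

Take $c=1$ from now on. Since $\psi\to+\infty$ at $q_d$, it is strictly positive on $\mathcal O$. Thus $w_k>0$, and (12) gives $\zeta_k>0$. This proves (i) and shows that Proposition 1 applies.

*Step 3: upper bound on the forbidden set.* For $0\le t\le a$, let $m(t)$ be the supremum of $\max\{\psi,0\}$ on $\{D\le t\}$, taken as zero if this set is empty. Positivity of the gains gives $m(a)\le G(a)$. The claim is that
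$$m(t-9s)\le\big(1-\tfrac1{150}\big)m(t)\qquad(9s\le t\le a).\tag{14}$$

Assume $m(t-9s)>0$. By the maximum principle, this value is attained at a point $x$ with $D(x)=t-9s$. Choose a net point $p$ within $3s$ of $x$. Then $-3s\le D(p)\le t-6s$. So $p$ is a site, and $\overline B(p,6s)\subset\{D\le t\}$.

By (13) and the maximum principle, $\psi\le\frac56m(t)$ on $\overline B(p,s/4)$. On the annulus $s/4\le\rho(\cdot,p)\le6s$, consider the positive harmonic function
$$\varphi=m(t)\Big[1-\frac16\,\frac{\cot\rho-\cot6s}{\cot(s/4)-\cot6s}\Big].$$
It dominates $\psi$ on both boundary spheres. At a positive interior maximum of $\psi-\varphi$, one would have $\psi>0$. That point would not be a site, and $\Delta(\psi-\varphi)=\mu^2\psi>0$ there, which is impossible. Hence $\psi\le\varphi$ on the annulus.

For $\rho\le3s$, the quotient of cotangent differences exceeds $1/25$; its limit at $\rho=3s$ as $s\to0$ is $1/23$. This proves (14). Applying (14) $K$ times gives
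$$\psi\le G(a)\,e^{-(\kappa+4/a)\bar L}\qquad\text{on }\{D\le0\}.\tag{15}$$

*Step 4: lower bound along clear paths.* If $D(y)\ge\delta=6a$, then $\overline B(y,4a)\subset\mathcal O$. In particular, $\psi-G_{4a}(\rho(\cdot,q_d))$ is a solution in $B(q_d,4a)$ with nonnegative boundary values. By Lemma 1,
$$\psi\ge G_{4a}(a)\ge\frac{3e^{-\kappa a}}{4\sin a}\ge\frac38\,G(a)\qquad\text{on }\overline B(q_d,a).\tag{16}$$

Now suppose that $D(y)\ge\delta$ and $\psi\ge m>0$ on $\overline B(y,a)$. The maximum principle gives $\psi\ge mG_{4a}(\rho)/G_{4a}(a)$ on the annulus $a\le\rho(\cdot,y)\le4a$. A pole at $q_d$ inside the annulus does not affect this, since $\psi=+\infty$ there.

If $\rho(y,y')\le t\le2a$, it follows that on $\overline B(y',a)$
$$\psi\ge m\,\frac{G_{4a}(a+t)}{G_{4a}(a)}\ge m\,e^{-\kappa t}\,\frac{3a-t}{3a}\,\frac a{a+t}\ge\frac m9\,e^{-\kappa t}.\tag{17}$$

Let $\rho(x,q_d)>a$ and $L=L_\delta(x)<\infty$. Follow a shortest $\delta$-clear path from $q_d$ toward $x$, up to arclength $L-a$. This takes $\lceil(L-a)/2a\rceil\le L/a$ steps of length at most $2a$, and the last ball contains $x$. Combining (16), (17) and $\ln9+\ln\frac83<3.2$ yields $\psi(x)>0$ and
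$$u(x)\le\kappa(L-a)+3.2\,L/a.\tag{18}$$

*Step 5: conclusion.* If $L_\delta(x)\le\bar L$, then (16) or (18) shows that $\psi(x)$ is strictly larger than the bound in (15). Since $\psi$ increases along a descent line of $U$, the line never meets $\{D\le0\}$. Together with Proposition 1, this proves (ii).

For $\rho(x,q_d)\le a$, (11) follows from Proposition 1(i). Otherwise put $\Lambda=L/a\ge1$. By (18),
$$\ln(u+2)\le\ln(6+\kappa a)+\Lambda-1.$$
Substituting into (9) and using $\kappa\le\mu$ gives
$$\ell(x)\le L+\frac L{\mu a}\Big(4.2+\frac b2+\ln(6+\kappa a)\Big),$$
which implies (11).

A prescribed $\varepsilon\le1/2$ is reached with $\kappa=O\big((b+\ln\frac1\varepsilon)/(\varepsilon\delta)\big)$. The final count follows from (6) and $M\le3s^{-3}$. ∎

The length bound can be removed, and a small random offset handles every initial attitude that is feasible with margin $2\delta$.

**Corollary 1.** *Take $\bar L=13/\delta^2$ and $0<\delta'\le\delta$. Let $q_0$ be any attitude joined to $q_d$ by a $2\delta$-clear path. Move the reference along a geodesic to a uniformly random point of $B(q_0,\delta')$, and then apply (8). The reference stays in $\{D>0\}$ and reaches $q_d$ with probability one. With probability at least $1-3e^{-b}/\delta'^3$, its total length is at most*
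$$(1+\varepsilon)\big(L_\delta(q_0)+\delta'\big)+\delta'.$$

*Proof of Corollary 1.* Choose a sequence of points on the given path, from $q_0$ to $q_d$, with consecutive distances at most $2\delta$ and with as few points as possible. The geodesics between consecutive points are $\delta$-clear.

By minimality, the balls of radius $\delta$ about every second point are disjoint. By (1) there are at most $6/\delta^3$ steps, so $L_\delta(q_0)\le12/\delta^2$. On $B(q_0,\delta')$ one therefore has $L_\delta\le L_\delta(q_0)+\delta'\le\bar L$. Proposition 2 and (1) finish the proof. ∎

**Remark 1.** Completeness holds already for $\kappa=0$; the screening serves to shorten the paths. Proposition 1 also applies to designs with only a few sites. For such a design, the single inequality $\psi(q_0)>\max\{0,\sup_{D\le0}\psi\}$ certifies safety from $q_0$.

### 4.2 Control strategy

Write $\overline{q^*}\otimes q=[e_\eta,e_\epsilon^T]^T$, with $e_\eta(0)=1$. The control law is
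$$\sigma=\omega+\lambda e_\epsilon,\qquad\tau=-\bar\tau\,\frac\sigma{\max\{\|\sigma\|,\bar\sigma\}}.\tag{19}$$
It uses no derivative of the APF, so its gains do not depend on $M$ or $\kappa$. Set
$$W=\min\Big\{\bar\omega,\ \frac{2(\bar\tau-\bar d)}{\bar h_d+\sqrt{\bar h_d^2+4\overline I(\bar\tau-\bar d)/\sin r}}\Big\},\qquad\lambda=\frac{\bar\tau-\bar d-W\bar h_d}{\overline I\,W}.\tag{20}$$
The definition of $W$ ensures $\lambda\sin r\ge W$. Choose any $\chi\in(0,W/3)$ and put
$$\bar\sigma=\chi\sqrt{\underline I/\overline I},\qquad v=W-3\chi.\tag{21}$$

**Proposition 3.** *Under the assumptions of Section 3, let the reference satisfy $q^*(0)=q(0)$, $\|\omega^*\|\le v$ and $D(q^*)\ge0$. Then (19)–(21) keep $C(q)>0$ and satisfy (3) and (4). If the reference stops at $q_d$ at time $t^*$, then for $t\ge t^*$,*
$$\lambda\sin\rho(q,q_d)\le\chi+We^{-\lambda(t-t^*)/3},\qquad\|\omega\|\le2\chi+We^{-\lambda(t-t^*)/3}.\tag{22}$$

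*Proof of Proposition 3.* Let $\rho_e=\arccos e_\eta$. Consider the largest initial interval on which $\|\omega\|<W$ and $\rho_e<r$. On it, $\|\dot e_\epsilon\|\le(\|\omega\|+v)/2\le W$, and so
$$\|I\dot\sigma-\tau\|=\|d-\omega\times H+\lambda I\dot e_\epsilon\|\le\bar d+W\bar h_d+\lambda\overline IW=\bar\tau.$$
Thus $\sigma^TI\sigma$ cannot increase while $\|\sigma\|\ge\bar\sigma$. Since $\sigma(0)=0$, this gives $\sigma^TI\sigma\le\overline I\bar\sigma^2$, and hence $\|\sigma\|\le\chi$.

The error kinematics give $\dot e_\eta=-\frac12e_\epsilon^T(\omega-\omega^*)$. Wherever $\rho_e>0$, it follows that
$$2\dot\rho_e\le\chi+\|\omega^*\|-\lambda\sin\rho_e.\tag{23}$$
Therefore
$$\lambda\sin\rho_e\le v+\chi<W\le\lambda\sin r,\qquad\|\omega\|\le v+2\chi<W.$$
Both bounds have a fixed slack, so the interval covers the whole maneuver.

Consequently $C(q)\ge C(q^*)-\rho_e>0$ and $\|h\|\le\bar h_d+\overline IW\le\bar H$. The torque bound is built into (19).

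After $t^*$, (23) holds with $\omega^*=0$. Whenever $\lambda\sin\rho_e-\chi$ is positive, it decays at rate at least $\frac12\lambda\cos r\ge\lambda/3$. This proves (22). ∎

**Corollary 2.** *Suppose in addition that*
$$\bar\tau\ge\bar d+\bar\omega\bar h_d+\overline I\bar\omega^2/\sin r.\tag{24}$$
*For all $q_0$ with $L_\delta(q_0)\le\bar L$, outside a set of volume $e^{-b}$, the strategy (5)–(8), (19) satisfies all constraints and (22), with*
$$t^*\le\frac{1+\varepsilon}{1-3\chi/\bar\omega}\,T_\delta(q_0).$$

*Proof of Corollary 2.* Condition (24) gives $W=\bar\omega$, and $t^*=2\ell(q_0)/v$. Apply Propositions 2 and 3. ∎

### 4.3 Limits of achievable performance

The size of the APF grows as a power of the inverse accuracy. The next result shows that a logarithmic dependence is out of reach for any algorithm, unless P = NP. It concerns path length, or equivalently minimum time under the rate limit (4) alone.

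**Proposition 4.** *Consider one boresight and pairwise disjoint closed keep-out cones. Their axes, the cosines of their half-angles, the attitudes $q_0,q_d$ and two numbers $L,\iota>0$ are rational and given in binary. It is NP-hard to distinguish between the following cases.*

*(a) Some path from $q_0$ to $q_d$ with $C\ge\iota$ has length at most $L$.*

*(b) Every path from $q_0$ to $q_d$ with $C\ge0$ is longer than $(1+\iota)L$.*

*Proof of Proposition 4.* The reduction is from the NP-complete problem PARTITION [21]. Given positive integers $c_1,\dots,c_n$, it asks whether $\sum\pm c_i=0$ for some choice of signs. One may assume that $n$ exceeds any absolute constant. All implied constants below are absolute.

*Step 1: the cost of roll.* Take the first body axis as boresight, and put
$$q_0=[1,0,0,0]^T,\qquad q_d=[\tfrac{24}{25},0,0,\tfrac7{25}]^T,\qquad w=\tfrac1n\arcsin\tfrac7{25}.$$
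In longitude $x$ and latitude $y$, the boresight must travel from $(0,0)$ to $(2nw,0)$, where $2nw<0.6$.

Let $\phi$ be the roll angle of the second body axis from the local east. It vanishes modulo $2\pi$ at both ends, and
$$\|\omega\|^2=\dot x^2\cos^2y+\dot y^2+(\dot\phi+\dot x\sin y)^2.$$
Suppose the boresight traces a curve $\gamma$ of spherical length $|\gamma|\le1$. Then $\mathcal A(\gamma)=\int_\gamma\sin y\,dx$ satisfies $|\mathcal A(\gamma)|<\pi$. By Minkowski's inequality, the least total rotation angle over all roll profiles is
$$\min\int\|\omega\|\,dt=\sqrt{|\gamma|^2+\mathcal A(\gamma)^2}.\tag{25}$$
Equality is attained by making $\dot\phi+\dot x\sin y$ proportional to the boresight speed. The total rotation angle is twice the length in $\mathcal M$.

The same inequality gives a second estimate. If $(x,y)$ runs from $(0,0)$ to a point with $x=l\in[0,0.6]$, and $Y=\max|y|\le1$, then
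$$\int\sqrt{\dot x^2\cos^2y+\dot y^2}\,dt\ge\sqrt{l^2\cos^2Y+Y^2}\ge\sqrt{l^2+Y^2/2}.\tag{26}$$

*Step 2: the cones.* Cones are described by their caps on the celestial sphere. Put $R=w/4$. At each point $P_i=(2iw,0)$, $0\le i\le n$, place two tangent *gate caps* of radius $R$, centered at $(2iw,\pm R)$. At each $Q_i=((2i-1)w,0)$, $1\le i\le n$, center a *choice cap*, whose radius is fixed below.

For small $\beta>0$, define a curve $\Gamma_\beta$ with three pieces:

1. It leaves $P_0$ eastward along the northern gate circle, through the polar angle $\beta$, to a point $T_1$.
2. It follows the tangent great circle to the point $T_2$ nearest to $Q_1$.
3. It follows the circle about $Q_1$ through $T_2$ to that circle's northernmost point.

The radius $\varrho$ of the last circle is given by
$$\sin\varrho=\cos R\,\big[\sin\beta\sin w-(1-\cos\beta)\sin R\cos w\big].$$
Seen from $Q_1$, the point $T_2$ lies slightly west of north.

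After rescaling by $1/w$, this construction is analytic in $(\beta,w)$ near $(0,0)$. At $\beta=0$ it is an equatorial segment, and to first order it is a segment of slope $\beta$. Hence
$$\varrho=w\beta\,(1+O(\beta+w)),\qquad|\Gamma_\beta|=w\,(1+O(\beta)),\qquad\partial_\beta\mathcal A(\Gamma_\beta)=\tfrac12w^2(1+O(\beta+w)).$$

Put $\xi=n^{-6}/\sum c_i$, and choose $\beta_i$ so that $2\mathcal A(\Gamma_{\beta_i})=c_i\xi$. Then $\beta_i=O(n^{-4})$, and the corresponding radius satisfies $\xi\le\varrho_i=O(n^{-5})$. Give the $i$-th choice cap this radius. Write
$$l_i=|\Gamma_{\beta_i}|,\qquad l_*=2\sum_il_i=2nw+O(n^{-4}).$$

Replace every cap by a rational cap lying between the two concentric caps whose radii are smaller by $\xi^5$ and by $\xi^6$. The resulting closed caps are pairwise disjoint. Choose a rational $L$ with $l_*\le2L\le l_*+\xi^4$, and put $\iota=\xi^6/2$. Bisection for the $\beta_i$, and stereographic projection for the axes, compute these data in polynomial time.

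*Step 3: solvable instances.* A translate of $\Gamma_{\beta_i}$, followed by its mirror image in the meridian of $Q_i$, joins $P_{i-1}$ to $P_i$. This curve can pass north or south of $Q_i$. Both versions have length $2l_i$, avoid the original open caps, and have $\mathcal A=\pm c_i\xi$.

A solution of PARTITION therefore gives a curve with $|\gamma|=l_*$ and $\mathcal A(\gamma)=0$. By (25), case (a) holds.

*Step 4: unsolvable instances.* Suppose that PARTITION has no solution and that (b) fails. Then some safe maneuver has total rotation angle at most $l_*+\xi^3$. By (26), its boresight curve $\gamma$ stays in a strip $|y|=O(n^{-2})$, much narrower than $R$.

Thus $\gamma$ first meets the meridian of each $P_i$ within $\xi^5$ of $P_i$. For $0<i<n$, insert a trip along that meridian to $P_i$ and back. This leaves $\mathcal A$ unchanged and adds at most $\xi^4$ in total length. The curve still penetrates the original caps by at most $\xi^5$.

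Cut the portion from $P_{i-1}$ to $P_i$ at its first and last visits to the meridian of $Q_i$. This produces two *halves* and a middle part. After translation, reflections and time reversal, each half starts at $P_0$, stays west of the meridian of $Q_1$, and ends on that meridian north of $Q_1$.

The polar angle of such a half about $Q_1$ moves continuously from west to north. So the half meets the ray from $Q_1$ through $T_2$. Before doing so it crosses the great circle normal to $\Gamma_{\beta_i}$ at $T_1$. Because it stays in the strip, this crossing is on the ray from the gate center through $T_1$.

Cut the half at these two crossings. On its three parts, use normal coordinates $(x',y')$ about the three circles that carry $\Gamma_{\beta_i}$. Here $x'$ extends arclength on $\Gamma_{\beta_i}$, and $y'$ is signed distance from the circle. The coordinates are single-valued on the respective parts and agree at the cuts. They run continuously from $(0,0)$ to a point with $x'=l_i$.

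In these coordinates the metric is $J^2dx'^2+dy'^2$. For the great circle, $J=\cos y'$. For a cap,
$$J=\frac{\sin(\text{distance to its center})}{\sin(\text{its radius})}\ge1-\xi^4,$$
because the radius is at least $\xi$ and the penetration is at most $\xi^5$. By (26), the half has length at least
$$(1-\xi^4)\sqrt{l_i^2+Y'^2/2},\qquad Y'=\max|y'|.$$

Sum this bound over all halves and compare with the total length, which is at most $l_*+2\xi^3$. Three facts follow:

- every $Y'$ is $O(\xi^{3/2})$;
- the middle parts have total length $O(\xi^3)$;
- the original curve has $|\gamma|\ge l_*-O(\xi^4)$.

Since $\varrho_i\ge\xi$, a middle part is too short to pass from one side of its choice cap to the other. Both halves around $Q_i$ therefore end on the same side, recorded by a sign $\varsigma_i$.

By Stokes' theorem, the values of $\mathcal A$ on a half and on $\Gamma_{\beta_i}$ differ by the signed area swept by the normal segments. Indeed, the first segment is a point and the last lies on a meridian. Along each segment, $J$ is at most twice its value on the half. So the swept area is at most $2Y'$ times the length of the half. Hence
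$$\mathcal A(\gamma)=\xi\sum_i\varsigma_ic_i+O(\xi^{3/2}).$$

The sum is a nonzero integer, so $|\mathcal A(\gamma)|\ge\xi/2$. By (25), the total rotation angle is at least $l_*+\xi^2/10$. This contradicts the bound $l_*+\xi^3$, so case (b) holds. ∎

## 5. NUMERICAL EXAMPLE

The formulas are evaluated here for the DEMETER data of [2]; no simulation is reported. The wheel limits are $\bar\tau^w=5\cdot10^{-3}$ N m and $\bar h^w=0.12$ N m s. The $35^\circ$ pyramid has $z=0.750$, which gives $\bar\tau=6.67\cdot10^{-3}$ N m and $\bar H=0.160$ N m s.

A 20% inertia uncertainty gives $\overline I=48.5$ kg m², and the disturbance bound is $\bar d=8.7\cdot10^{-5}$ N m. Assuming a momentum budget $\bar h_d=0.02$ N m s, (4) yields $\bar\omega=2.89\cdot10^{-3}$ rad/s.

Condition (24) then holds for a boresight tracking margin $2r$ of $7.2^\circ$ or more, with $\lambda=0.047$ s⁻¹. For a margin of $1^\circ$, (20) lowers the admissible rate to $W=1.09\cdot10^{-3}$ rad/s. These values are the same for every arrangement of cones.

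The guidance constants are much less favorable. For $\delta=0.05$, $\bar L=2$ and $\kappa=0$, the bound $3s^{-3}$ is about $10^{25}$. The analysis also assumes exact arithmetic, while $\psi$ can be exponentially smaller than its individual terms. The design (6) is therefore a theoretical guarantee. A flight design would need far fewer sites, and could be certified through Proposition 1 and Remark 1.

## 6. CONCLUSIONS

For arbitrary static pointing constraints, a finite APF with gains from one linear system is complete at any prescribed margin, up to a null set of initial attitudes. Outside a set of arbitrarily small measure, its paths are nearly as short as the best paths with that margin. A closed-form SMC law follows them from rest within the wheel limits, under bounded inertia, disturbances and total momentum. Computing the exact shortest maneuver is NP-hard even with one instrument and disjoint cones.

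The main open problem is to reduce the number of repulsive terms to a practical size. Moving constraints, and time optimality with respect to the full wheel envelope rather than the rate limit (4), also remain to be treated.
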